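# Certifying Transfer Meta-Learning: Ruling Out Meta-Environment Shift Is as Hard as Meta-Learning from Scratch

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bounds of Jose, Simeone and Durisi guarantee that meta-learning transfers from a source to a target task environment when a divergence between the two is small. This divergence is unknown to the meta-learner. We ask how far the bounds can be improved into *certificates*, that is, guarantees computed from data. We consider binary classification tasks on $d$ inputs, with $M$ examples per task and $n$ target tasks. For large $d\ge M^2$ and $2^Md\le n\le 7^M/d^5$, we show that the best certificate has width of order $(2^Md/n)^{1/4}$, even when the source environment is known exactly and there is no shift. The result covers the KL, Jensen–Shannon, Hellinger and total variation measures of shift, as well as the transfer excess meta-risk of any meta-learner. Up to a universal constant, this width equals the minimax excess meta-risk obtained by discarding the source. Thus the usual square-root advantage of testing over learning disappears in all three parameters: both need $\Theta(2^Md/\epsilon^4)$ tasks for accuracy $\epsilon$. A second lower bound has no upper limit on $d$ or $n$, and is tight for very large input domains.

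## I. Introduction

A meta-learner uses data from many tasks to select a learning algorithm for future tasks [2]. In *transfer meta-learning*, introduced by Jose, Simeone and Durisi [1], part of the training tasks come from a source environment $P_T$. The remaining training tasks and all future tasks come from a target environment $P'_T$. Each task supplies $M$ examples, so the two environments induce distributions $P_{Z^M}$ and $P'_{Z^M}$ on data sets.

For Empirical Meta-Risk Minimization (EMRM) with weight $\alpha$ on the source tasks and $\sigma^2$-sub-Gaussian losses, the analysis in [1] gives

$$
\text{average excess meta-risk}\le 2\alpha\sqrt{2\sigma^2D(P_{Z^M}\|P'_{Z^M})}+\text{mutual information terms}. \tag{1}
$$

The first term measures the *meta-environment shift*. To rely on (1), a user needs an upper bound on this term, and the conclusions of [1] propose estimating it from per-task data.

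There is reason to expect this to be cheap. Checking that a distribution on $k$ points equals a known one takes about $\sqrt k$ samples, whereas learning it takes about $k$. By analogy, a modest number of target tasks might confirm that the shift is small, and abundant source tasks could then do the learning.

We show that this plan fails for the most basic family of classification tasks. By the time there are enough target tasks to certify that the first term in (1) is at most $\epsilon$, there are enough to reach excess meta-risk $O(\epsilon)$ without the source. Replacing the KL divergence by another standard divergence does not help, and neither does replacing EMRM by another meta-learner.

### A. Related Work

Shift terms that can be estimated from data are a central feature of domain adaptation theory [3]. Information-theoretic bounds use the KL divergence instead, for transfer learning [4], for transfer meta-learning [1], and more recently for meta-reinforcement learning [5]. Minimax limits are known for meta-learning [6], for the value of target data [7], for adaptation in multitask learning [8], and for estimating a prior over a VC class [9]. These limits concern the error that can be attained, not the error that can be certified. We know of no earlier lower bound for certifying meta-environment shift with $M\ge2$.

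The closest results compare testing with learning. Identity testing on $k$ points has worst-case sample complexity $\Theta(\sqrt k/\epsilon^2)$ [10], [11]. Gerber and Polyanskiy [12] observed the relation $n_{\rm test}^2\asymp n_{\rm learn}/\epsilon^2$ in several nonparametric models. Jia and Polyanskiy [13] proved its lower-bound half, up to logarithmic factors, for orthosymmetric convex Gaussian sequence models. They also noted that the relation fails for an $\ell_1$-body, where the two complexities are about $\epsilon^{-12/5}$ and $\epsilon^{-8/3}$. In our problem the relation would predict $2^{M/2}\sqrt d/\epsilon^3$ tasks for testing, and the true number is $2^Md/\epsilon^4$.

That detecting a very sparse Gaussian signal can be as hard as estimating it is classical [14], [15]. Here no sparsity is assumed. The effect comes from seeing each task only through a few examples.

Certifying excess risk is also related to PAC verification. Goldwasser *et al.* [16] give classes for which verification is cheaper than learning, and others for which it saves little. Mutreja and Shafer [17] prove a general lower bound proportional to the square root of the VC dimension.

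Our proofs use several known tools:

- approximation of mixtures by random codebooks [18], [19];
- Birgé's robust estimators [20];
- the second moment method for testing [15];
- deleting low-degree Fourier coefficients and mixing with the uniform distribution, as in the study of $k$-wise independence [21].

The upper bound follows routinely from the first two. The main contribution is the lower bound.

### B. Main Contributions

1. We prove that every certificate for the meta-environment shift has width $\Omega((2^Md/n)^{1/4})$ over an exponentially long range of $n$. This holds for every source environment that has a uniform component of weight $1/2$.
2. We prove the same bound for certificates of the transfer excess meta-risk, for all meta-learners, including those that adapt to the target data.
3. We match both bounds, up to a universal constant, with a meta-learner that ignores the source.
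4. We prove the bound $\Omega((2^Md/(M^2n))^{1/2})$ with no upper limit on $d$ or $n$, and show that it is tight for certifying shift when $d$ is very large.

### C. Notation

Logarithms are natural, and $[d]=\{1,\dots,d\}$. The letters $c,C$ denote positive universal constants that may change between statements, and $\asymp$ is equality up to such constants. We write $\mathrm{TV}$, $D$, $\mathrm{JS}$ and $\chi^2$ for the total variation distance and the KL, Jensen–Shannon and chi-squared divergences. The Hellinger distance $H$ is given by $H^2(P,Q)=\sum_z(\sqrt{P(z)}-\sqrt{Q(z)})^2$. For $\tau\in\{\pm1\}^d$ and $A\subseteq[d]$, we put $\tau_A=\prod_{i\in A}\tau_i$.

## II. Problem Formulation

### A. Transfer Meta-Learning with Classification Tasks

A task is a labeling $\tau\in\mathcal T=\{\pm1\}^d$. An example from task $\tau$ is $Z=(X,Y)\in\mathcal Z=[d]\times\{\pm1\}$, where $X$ is uniform on $[d]$ and $Y=\tau_X$. An environment is a distribution on $\mathcal T$. It generates a data set $Z^M$ by drawing one task and then $M$ independent examples from that task.

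We abbreviate $P=P_{Z^M}$ and $P'=P'_{Z^M}$. The uniform environment is denoted by $\pi$, and its data distribution by $\nu$.

The meta-learner receives $n$ independent data sets from $P'$. It is also given $P_T$ exactly, which is at least as informative as any number of source tasks.

A hyperparameter $u$ is any map $u:\mathcal Z^{M-1}\times[d]\to\{\pm1\}$. It specifies a base learner that trains on $M-1$ examples and outputs the classifier $u(Z^{M-1},\cdot)$, leaving one example per task for validation. Under the 0–1 loss, the transfer meta-generalization loss and the transfer excess meta-risk are

$$
\mathcal L'_g(u)=P'\big[u(Z^{M-1},X_M)\ne Y_M\big],\qquad
\mathcal E'(u)=\mathcal L'_g(u)-\min_{\tilde u}\mathcal L'_g(\tilde u).
$$

*Remark II.1.* Both the optimal hyperparameter and the output of our meta-learner are Bayes rules for some prior on $\mathcal T$. The results therefore also hold when the hyperparameter is such a prior. Base learners that train on all $M$ examples are covered by applying the results with $M+1$ in place of $M$. The lower bounds then hold a fortiori, and the upper bound needs one extra example per training task.

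### B. Certificates

Call a target environment *admissible* if $P_T\le 2P'_T$ pointwise. This keeps the log-likelihood ratio $\log(P_T/P'_T)$ used in [1] at most $\log2$. Certificates need to be valid only for admissible targets, which strengthens the lower bounds.

A *shift measure* is any function $\Delta$ such that

$$
\tfrac12\mathrm{TV}(P,P')\le\Delta(P,P')\le3H(P,P') \tag{2}
$$

for all admissible targets. Examples are $\mathrm{TV}$, $H$, $\sqrt{\mathrm{JS}}$ and $\sqrt{D(P\|P')}$. The lower inequalities follow from $\mathrm{TV}\le H$ and Pinsker's inequality. The upper ones follow from $\mathrm{JS}\le H^2$ and from $D(P\|P')\le\chi^2(P\|P')\le(1+\sqrt2)^2H^2$, which uses $P\le2P'$.

**Definition II.1.** A *shift certificate* is a possibly randomized statistic $\hat\epsilon\ge0$ of the $n$ target data sets such that $\Pr[\Delta(P,P')\le\hat\epsilon]\ge0.95$ for every admissible target. A *risk certificate* is a pair of statistics $(U,\hat\epsilon)$, with $\hat\epsilon\ge0$, such that $\Pr[\mathcal E'(U)\le\hat\epsilon]\ge0.95$ for every admissible target. The *width* of a certificate is $\mathbb E[\hat\epsilon]$ when $P'_T=P_T$.

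The width is thus measured when there is no shift. Let $\epsilon_\Delta(n)$ and $\epsilon_{\rm risk}(n)$ be the infima of the widths of the two kinds of certificate. We compare them with the minimax excess meta-risk from target data alone,

$$
\epsilon_{\rm learn}(n)=\inf_U\sup_{P'_T}\mathbb E[\mathcal E'(U)],
$$

where the supremum is over *all* environments. The three quantities are nonincreasing in $n$.

*Remark II.2.* The high-probability bounds of [1] use the task-level ratio $P_T/P'_T$, which is not identifiable from data at all. Take $P_T=\pi$ and $P'_T(\tau)=(1+t\tau_A)\pi(\tau)$ with $|A|=M+1$ and $0<t<1$. Then $P'=P$, while $D(P_T\|P'_T)=-\frac12\log(1-t^2)$. We therefore measure shift at the level of data sets.

## III. Meta-Learning from Target Tasks Alone

This section gives the benchmark against which certificates will be compared.

**Theorem III.1.** For all $M,d,n\ge1$, there is an estimator $\hat P$, based only on the target data, such that

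$$
\mathbb E\,H(\hat P,P')\le C(2^Md/n)^{1/4}
$$

for every target environment. Consequently, for every source environment and every shift measure,

$$
\max\{\epsilon_\Delta(n),\epsilon_{\rm risk}(n),\epsilon_{\rm learn}(n)\}\le C\left(\frac{2^Md}{n}\right)^{1/4}.
$$

Moreover, $\epsilon_{\rm risk}(n)\le20\,\epsilon_{\rm learn}(n)$.

*Proof:* See Appendix A. ∎

Although an environment has $2^d-1$ free parameters, its data distribution is within distance $\epsilon$ of one generated by $2^M/\epsilon^2$ tasks. Each of these tasks is described by $d$ bits. Selecting among all such descriptions to accuracy $\epsilon$ takes of order $2^Md/\epsilon^4$ data sets.

## IV. Lower Bounds on Certificates

We first construct a random target environment that is far from the source but hard to distinguish from it. We then derive the lower bounds.

### A. Assumptions and a Random Target Environment

**Assumption IV.1.** We have $M\ge2$ and $d\ge\max\{M^2,d_0\}$, where $d_0$ is a sufficiently large universal constant. The source is $P_T=\frac12\pi+\frac12R$ for an arbitrary environment $R$.

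**Assumption IV.2.** The environment $R$ is supported on at most $2^{M-2}$ tasks.

The second assumption is used only for risk certificates. It allows the source to contain exponentially many recurring tasks that are worth meta-learning.

Fix integers $K$ and $0\le r\le M$ such that

$$
K\ge2^M,\qquad B:=\sum_{j=1}^r\binom dj\le\frac K{16d},\qquad\sum_{j=1}^r\binom Mj\le2^{M-3}. \tag{3}
$$

The last two conditions always hold for $r=0$. Let $\mathcal H$ be the family of subsets of $[d]$ whose size is even and larger than $r$. For $v\in\{\pm1\}^d$, define

$$
\phi_v(\tau)=\sum_{A\in\mathcal H}v_A\tau_A,\qquad
\psi_v(\tau)=\sum_{|A|\text{ even},\ 0<|A|\le r}v_A\tau_A.
$$

The sum of $v_A\tau_A$ over all sets of even size is $2^{d-1}\mathbb I\{\tau=\pm v\}$. Hence

$$
\phi_v(\tau)=2^{d-1}\mathbb I\{\tau=\pm v\}-1-\psi_v(\tau). \tag{4}
$$

Adding a multiple of $\phi_v\pi$ to an environment thus moves mass onto the tasks $\pm v$ and changes no moment of order at most $r$.

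Draw $V_1,\dots,V_K$ independently from $\pi$. Let $\zeta$ be the first $k$ for which $\|\sum_{a\le k}\psi_{V_a}\|_\infty>K/2$, with $\zeta=\infty$ if there is none. Define

$$
P_T^{(k)}=P_T+\frac1{8K}\sum_{a\le\min\{k,\zeta\}}\phi_{V_a}\,\pi,\qquad k=0,\dots,K, \tag{5}
$$

and let $P^{(k)}$ be the corresponding data distribution. The random target environment is $P'_T=P_T^{(K)}$.

The next three lemmas hold under Assumption IV.1 and (3). They are proved in Appendices B–D.

**Lemma IV.1.** Every $P_T^{(k)}$ is an admissible environment and satisfies $P_T^{(k)}\ge\pi/4$. Moreover, $\Pr[\zeta\le K]\le2(2/e)^d$.

**Lemma IV.2.** For every positive integer $m\le K^2d/2^{M+3}$,

$$
\mathrm{TV}\Big(\mathbb E\big[(P')^{\otimes m}\big],P^{\otimes m}\Big)\le\frac{m\sqrt{\Lambda_r}}{8K},
\qquad
\Lambda_r:=\sum_{j=\max\{2,r+1\}}^M3^j\,\frac{\binom Mj^2}{\binom dj}.
$$

**Lemma IV.3.** Let $\gamma=\sqrt{2^M/K}/4000$. With probability at least $0.2$ over $V_1,\dots,V_K$, we have $\mathrm{TV}(P,P')\ge\gamma$.

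If Assumption IV.2 also holds, there are nonrandom functions $F_u:\mathcal Z^M\to[-1,1]$ with $\mathbb E_P[F_u]=0$ such that, with probability at least $0.2$,

$$
\mathcal E'(u)\ge\gamma-\tfrac12\mathbb E_{P'}[F_u]\qquad\text{for all }u. \tag{6}
$$

### B. Bounds on the Width of Certificates

We can now state the main result.

**Theorem IV.1.** Let Assumption IV.1 hold, and define $\rho$ in either of the following ways:

$$
\text{(a)}\quad\rho=\left(\frac{2^Md}{n}\right)^{1/4},\quad\text{provided that }\ 2^Md\le n\le\frac{7^M}{d^5};
$$

$$
\text{(b)}\quad\rho=\left(\frac{2^Md}{M^2n}\right)^{1/2},\quad\text{provided that }\ n\ge\frac{2^Md}{M^2}.
$$

Then every shift certificate, for every shift measure, satisfies $\Pr[\hat\epsilon\ge c\rho]\ge0.1$ when $P'_T=P_T$. If Assumption IV.2 also holds, so does every risk certificate.

*Proof:* See Appendix E. ∎

Combining part (a) with Theorem III.1 determines all three quantities.

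**Corollary IV.2.** Under Assumptions IV.1 and IV.2, for $2^Md\le n\le7^M/d^5$,

$$
\epsilon_\Delta(n)\asymp\epsilon_{\rm risk}(n)\asymp\epsilon_{\rm learn}(n)\asymp\left(\frac{2^Md}{n}\right)^{1/4}.
$$

In particular, let $\epsilon$ be below a universal constant, with $d^6/\epsilon^4\le3^M$. Then $\Theta(2^Md/\epsilon^4)$ target tasks are necessary and sufficient to bring any one of the three quantities down to $\epsilon$.

*Proof:* The first claim follows from Theorems III.1 and IV.1(a). For necessity in the second claim, apply the first at $n=\lfloor c\,2^Md/\epsilon^4\rfloor$ with $c\le1$ small, and use monotonicity. This $n$ is at least $2^Md$ for small $\epsilon$, and $nd^5\le6^M$. Sufficiency is Theorem III.1. ∎

If the absence of shift is promised, knowledge of the source gives zero excess meta-risk with no target tasks. If it has to be checked, the corollary shows that the same knowledge improves the guarantee by at most a constant factor. This limits every empirical version of (1), whatever meta-learner, weight $\alpha$ or estimator it uses.

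The rate has the following informal explanation. The target hides about $K=2^M/\epsilon^2$ tasks. A typical data set is consistent with about $1/\epsilon^2$ of them, so its probability changes by a relative amount of order $\epsilon$. Counting the data sets consistent with one candidate task gives a squared signal-to-noise ratio of $n2^M/K^2$. To stand out among $2^d$ candidates this must be of order $d$, which requires $n$ of order $2^Md/\epsilon^4$. Pairwise label correlations would reveal the shift sooner, after about $Kd/M^2$ tasks. The term $\psi_v$ in (4) removes these and other low-order correlations, and Lemma IV.2 shows that no other shortcut remains.

*Remark IV.1.* The loss of one fixed hyperparameter can be estimated from $O(1/\epsilon^2)$ target tasks. The expensive step is to certify that no other hyperparameter is substantially better, or that the shift is small.

## V. Example

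We now take the uniform source $P_T=\pi$ and let the input domain be very large. In this regime a test based on pairwise correlations is optimal.

**Theorem V.1.** Let $P_T=\pi$, $M\ge2$ and $2\le n\le d^2/M^4$. For every shift measure,

$$
\epsilon_\Delta(n)\le C\left(\frac{2^Md}{M^2n}\right)^{1/2}.
$$

*Proof:* See Appendix F. ∎

Theorem IV.1(b) is therefore tight for shift certificates when $2^Md/M^2\le n\le d^2/M^4$. It also follows that part (a) needs some upper limit on $d$. For $n=2^Md$ and $d\ge2^MM^4$, the optimal width is of order $1/M$ instead of order one.

The example also isolates the effect of having several examples per task. Fix the accuracy and let $d\to\infty$. For $M=1$, a data set is one symbol from an alphabet of size $2d$, and $O(\sqrt d)$ target tasks suffice to test for shift in total variation [10]. For every fixed $M\ge2$, the number is $\Theta(d)$. A second example per task already removes the square-root saving.

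## VI. Conclusions

We determined how far the shift-dependent guarantees of transfer meta-learning can be made empirical for classification tasks. In the range of Corollary IV.2, certifying small shift, certifying small excess meta-risk, and meta-learning from scratch need the same number of target tasks up to universal constants. In this setting, any larger guaranteed benefit from source tasks must rest on further assumptions, such as a prior bound on the shift or a smaller hyperparameter class.

We have not optimized the constants, and $d_0$ is large. The exact width remains open outside the ranges of Corollary IV.2 and Theorem V.1, including for $d<M^2$ and for noisy labels.

## Appendix A: Proof of Theorem III.1

We use the following result [20]. There is a universal constant $C_0$ such that, for every finite set $\mathcal Q$ of distributions, some estimator $\hat P\in\mathcal Q$ based on $n$ independent samples satisfies

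$$
\mathbb E\,H^2(\hat P,P')\le C_0\left(\min_{Q\in\mathcal Q}H^2(Q,P')+\frac{\log(2|\mathcal Q|)}n\right) \tag{7}
$$

for every sampling distribution $P'$.

Since $H\le\sqrt2$, we may assume $n\ge2^Md$. Let $p_\tau$ be the data distribution of task $\tau$. Let $\mathcal Q$ consist of all averages $\frac1K\sum_{a=1}^Kp_{\tau_a}$, so that $|\mathcal Q|\le2^{dK}$. If $T_1,\dots,T_K$ are drawn independently from $P'_T$, then

$$
\mathbb E\,\chi^2\Big(\frac1K\sum_ap_{T_a}\,\Big\|\,P'\Big)
=\frac1K\sum_{z:P'(z)>0}\frac{\operatorname{Var}(p_{T_1}(z))}{P'(z)}
\le\frac1K\sum_z\max_\tau p_\tau(z)\le\frac{2^M}K.
$$

The last step holds because there are $(2d)^M$ data sets and $p_\tau(z)\le d^{-M}$. As $H^2\le\chi^2$, the minimum in (7) is at most $2^M/K$. The choice $K=\lceil\sqrt{2^Mn/d}\rceil$ gives $\mathbb EH^2\le5C_0\sqrt{2^Md/n}$, which proves the first claim.

Let $b$ denote the resulting bound on $\mathbb EH(\hat P,P')$. If $U$ minimizes the loss computed under $\hat P$, then $\mathcal E'(U)\le2\,\mathrm{TV}(\hat P,P')$. Hence $\epsilon_{\rm learn}(n)\le2b$.

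By Markov's inequality, any meta-learner becomes a risk certificate when paired with $20$ times its worst-case expected excess meta-risk. Thus $\epsilon_{\rm risk}(n)\le20\,\epsilon_{\rm learn}(n)$.

Finally, $\hat\epsilon=3(H(P,\hat P)+20b)$ is a shift certificate, by (2), the triangle inequality and Markov's inequality. Its width is at most $63b$. ∎

## Appendix B: Proof of Lemma IV.1

Each $\phi_v$ has mean zero under $\pi$, so $P_T^{(k)}$ has total mass one. Since $|\psi_v|\le B$, the stopped sum of the functions $\psi_{V_a}$ has sup norm at most $K/2+B\le K$. By (4), the stopped sum of the functions $\phi_{V_a}$ is then at least $-2K$. Therefore

$$
P_T^{(k)}\ge P_T-\pi/4\ge P_T/2\ge\pi/4.
$$

If $B=0$, then $\zeta=\infty$. Otherwise fix $\tau$. The variables $\psi_{V_a}(\tau)$ are independent and centered, with variance and absolute value at most $B$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $\mathbb Ee^{t\psi_{V_a}(\tau)}\le e^{t^2B}$ for $|t|\le1/B$. Doob's maximal inequality with $t=\pm1/(4B)$ gives

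$$
\Pr\Big[\max_{k\le K}\Big|\sum_{a\le k}\psi_{V_a}(\tau)\Big|>K/2\Big]\le2e^{-K/(16B)}\le2e^{-d}.
$$

A union bound over the $2^d$ tasks completes the proof. ∎

## Appendix C: Proof of Lemma IV.2

**Step 1: Fourier expansion of data distributions.** For $z$ in the support of $\nu$, let $I(z)$ be the set of inputs that occur in $z$. If $A\subseteq I(z)$, let $y_A(z)$ be the product of the labels of the inputs in $A$. Otherwise let $y_A(z)=0$.

Under the uniform environment, $\mathbb E[T_A\mid Z^M=z]=y_A(z)$. Hence the signed measure $\tau_A\pi(\tau)$ on tasks induces the signed measure $y_A\nu$ on data sets. The functions $y_A$ are orthogonal under $\nu$. For $|A|=j$, symmetry gives

$$
\lambda_j:=\mathbb E_\nu[y_A^2]=\nu(A\subseteq I)=\frac{\mathbb E_\nu\binom{|I|}j}{\binom dj}\le\frac{\binom Mj}{\binom dj}. \tag{8}
$$

In particular, $\phi_v\pi$ induces $g_v\nu$, where $g_v=\sum_{A\in\mathcal H}v_Ay_A$. The function $g_v$ is a conditional expectation of $\phi_v$, so $g_v\ge-1-B$ by (4). It follows that

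$$
\nu_v:=\Big(1+\frac{g_v}{2K}\Big)\nu
$$

is a probability distribution.

**Step 2: Reduction to one hidden task.** Fix $k$ and condition on $V_1,\dots,V_{k-1}$. These determine whether $\zeta<k$, in which case $P^{(k)}=P^{(k-1)}$. Otherwise, Lemma IV.1 lets us write

$$
P^{(k-1)}=\tfrac14\nu+\tfrac34Q,\qquad P^{(k)}=\tfrac14\nu_{V_k}+\tfrac34Q,
$$

where the distribution $Q$ does not depend on $V_k$.

Consider the channel that independently keeps each of $m$ data sets with probability $1/4$ and otherwise replaces it by a draw from $Q$. It maps $\nu^{\otimes m}$ to $(P^{(k-1)})^{\otimes m}$, and $\nu_{V_k}^{\otimes m}$ to $(P^{(k)})^{\otimes m}$. We apply data processing, average over $V_1,\dots,V_{k-1}$ using convexity, and sum over $k$. With $V\sim\pi$, this gives

$$
\mathrm{TV}\big(\mathbb E[(P')^{\otimes m}],P^{\otimes m}\big)
\le K\,\mathrm{TV}\big(\mathbb E[\nu_V^{\otimes m}],\nu^{\otimes m}\big)
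\le\frac K2\sqrt{\chi^2\big(\mathbb E[\nu_V^{\otimes m}]\,\|\,\nu^{\otimes m}\big)}. \tag{9}
$$

**Step 3: Second moment.** Let $V,V'$ be independent and uniform. Their coordinatewise product $\xi$ is uniform. Put

$$
G=\mathbb E_\nu[g_Vg_{V'}]=\sum_{A\in\mathcal H}\lambda_{|A|}\xi_A,\qquad\theta=\frac m{4K^2}.
$$

The quantity $1+G/(4K^2)$ is the inner product of two densities, so it is nonnegative. Therefore the divergence in (9) satisfies

$$
1+\chi^2=\mathbb E\Big(1+\frac G{4K^2}\Big)^m\le\mathbb Ee^{\theta G}. \tag{10}
$$

Let $S=\sum_i\xi_i$, and let $e_j(\xi)$ be the average of $\xi_A$ over all sets of size $j$. We claim that, for every $\xi\in\{\pm1\}^d$,

$$
|e_j(\xi)|\le\frac{4(S^2+d)}{d^2}\qquad(2\le j\le M). \tag{11}
$$

To see this, draw the elements of $A$ without replacement and condition on the first $j-2$. The remaining $d'=d-j+2$ coordinates have a sum $S'$ with $|S'|\le|S|+M$. The product of the last two drawn coordinates has conditional mean

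$$
\frac{S'^2-d'}{d'(d'-1)}.
$$

Since $M^2\le d$, the numerator is at most $2S^2+2d$ in absolute value. Also $d'-1\ge d-\sqrt d+1\ge3d/4$. This proves (11).

By (8), $\sum_j\lambda_j\binom dj\le2^M$, and so $|G|\le2^{M+2}(S^2+d)/d^2$. The hypothesis on $m$ says that $\theta2^M\le d/32$. Hence $2\theta|G|\le(S^2/d+1)/4$. Since $S$ is $d$-sub-Gaussian, $\mathbb Ee^{S^2/(4d)}\le\sqrt2$, and therefore

$$
\mathbb Ee^{2\theta|G|}\le\sqrt2\,e^{1/4}<2.
$$

Now use $\mathbb EG=0$, the inequality $e^x\le1+x+\frac12x^2e^{|x|}$, and the Cauchy–Schwarz inequality in (10). They give

$$
\chi^2\le\theta^2(\mathbb EG^4)^{1/2}.
$$

The $(2,4)$-hypercontractive inequality [22, Ch. 9] states that $(\mathbb Ef^4)^{1/2}\le\sum_A3^{|A|}a_A^2$ for $f=\sum_Aa_A\xi_A$ with $\xi$ uniform. Together with (8), it yields $(\mathbb EG^4)^{1/2}\le\Lambda_r$. Substituting in (9) gives the bound $K\theta\sqrt{\Lambda_r}/2=m\sqrt{\Lambda_r}/(8K)$. ∎

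## Appendix D: Proof of Lemma IV.3

Let $\mathcal F$ be the set of data sets with $M$ distinct inputs. It has $\nu$-probability at least $1-\binom M2/d\ge1/2$. Under Assumption IV.2, remove from $\mathcal F$ the data sets whose first $M-1$ examples are consistent with some task in the support of $R$. This removes a fraction at most $2^{M-2}2^{-(M-1)}=1/2$. In both cases $\nu(\mathcal F)\ge1/4$.

For $z\in\mathcal F$, let $z^\flat$ be $z$ with its last label flipped. Then $z^\flat\in\mathcal F$ and $\nu(z^\flat)=\nu(z)$. Define

$$
o_v(z)=\frac{g_v(z)-g_v(z^\flat)}2=\sum_{A\in\mathcal H:\ x_M\in A\subseteq I(z)}v_Ay_A(z).
$$

The number $s$ of terms does not depend on $z$, and (3) gives $2^{M-3}\le s\le2^{M-2}\le K$. For uniform $V$, the variable $o_V(z)$ has mean zero, variance $s$, and absolute value at most $s$.

Put $\bar g=\frac1K\sum_{a=1}^Kg_{V_a}$, $\bar o=\frac1K\sum_{a=1}^Ko_{V_a}$ and $\eta=\sqrt{s/K}$. For each $z\in\mathcal F$,

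$$
\mathbb E\,\bar o(z)^2=\eta^2,\qquad
\mathbb E\,\bar o(z)^4\le\frac{3K^2s^2+Ks^3}{K^4}\le4\eta^4.
$$

Hölder's inequality then gives $\mathbb E|\bar o(z)|\ge\eta/2$. Thus $J=\mathbb E_\nu[\,|\bar o|\mid\mathcal F]$ satisfies $\mathbb EJ\ge\eta/2$ and $\mathbb EJ^2\le\eta^2$. By the Paley–Zygmund inequality,

$$
\Pr[J\ge\eta/20]\ge0.45^2=0.2025.
$$

By Lemma IV.1, the event $\{J\ge\eta/20,\ \zeta=\infty\}$ has probability at least $0.2$. On this event, $P'-P=\frac18\bar g\,\nu$, and

$$
\mathrm{TV}(P,P')=\frac1{16}\mathbb E_\nu|\bar g|\ge\frac1{16}\mathbb E_\nu\big[\mathbb I_{\mathcal F}|\bar o|\big]\ge\frac\eta{1280}\ge\gamma. \tag{12}
$$

Now let Assumption IV.2 hold, so that $P=\nu/2$ on $\mathcal F$. Define

$$
F_u(z)=\mathbb I_{\mathcal F}(z)\,y_M\,u(z^{M-1},x_M),
$$

where $(x_M,y_M)$ is the last example in $z$. This function changes sign under $z\mapsto z^\flat$. Hence $\mathbb E_P[F_u]=0$ and, on the event above, $\mathbb E_{P'}[F_u]=\frac18\mathbb E_\nu[F_u\bar o]$.

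Membership in $\mathcal F$ does not depend on $y_M$, and $\bar o(z^\flat)=-\bar o(z)$. So there is a rule $u^+$ that agrees with $u$ outside $\mathcal F$ and satisfies $F_{u^+}\bar o=|\bar o|$ on $\mathcal F$. Therefore

$$
\mathcal E'(u)\ge\mathcal L'_g(u)-\mathcal L'_g(u^+)
=\tfrac12\mathbb E_{P'}[F_{u^+}-F_u]
=\frac1{16}\mathbb E_\nu\big[\mathbb I_{\mathcal F}|\bar o|\big]-\tfrac12\mathbb E_{P'}[F_u].
$$

With (12), this proves (6). ∎

## Appendix E: Proof of Theorem IV.1

We will choose $K$ and $r$ satisfying (3) such that $\gamma\asymp\rho$ and

$$
2n\le\frac{K^2d}{2^{M+3}},\qquad\frac{n\sqrt{\Lambda_r}}{4K}\le0.05,\qquad n\gamma^2\ge400. \tag{13}
$$

We first show that such a choice proves the theorem. By Lemma IV.2, the law of $2n$ data sets under the random target is then within total variation $0.05$ of their law under $P$.

**Shift certificates.** By Lemma IV.3, inequality (2) and the validity of the certificate, the event $\{\hat\epsilon\ge\gamma/2\}$ has probability at least $0.2\cdot0.95$ under the random target. Its probability under $P$ is therefore at least $0.14$.

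**Risk certificates.** Compute $(U,\hat\epsilon)$ from the first $n$ data sets, and let $\hat F$ be the average of $F_U$ over the other $n$. Condition on the target environment and on $U$. By Chebyshev's inequality, $\hat F$ differs from its mean by $\gamma/2$ or more with probability at most $4/(n\gamma^2)\le0.01$. Consider the event

$$
E=\{\hat\epsilon\ge\gamma/2\}\cup\{\hat F\ge\gamma/2\}.
$$

Suppose that the target satisfies (6). If $\mathcal E'(U)\le\hat\epsilon<\gamma/2$, then the conditional mean of $\hat F$ exceeds $\gamma$. Thus $E$ has probability at least $0.94$ for such a target, and at least $0.188$ under the random target.

Under $P$, the conditional mean of $\hat F$ is zero. Hence, under $P$,

$$
\Pr[\hat\epsilon\ge\gamma/2]\ge0.188-0.05-0.01>0.1.
$$

It remains to choose the parameters. Write $t_j=3^j\binom Mj^2/\binom dj$. For $1\le j<M$,

$$
\frac{t_{j+1}}{t_j}=\frac{3(M-j)^2}{(j+1)(d-j)}\le\frac3{j+1},
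$$

because $(M-j)^2\le M^2-j\le d-j$. Consequently,

$$
\sum_{i=j}^Mt_i\le e^3t_j. \tag{14}
$$

**Case (a).** Take $K=\lceil4\sqrt{2^Mn/d}\rceil$. Then $\gamma\asymp\rho$, the first condition in (13) holds, and

$$
2^M\le K\le5n/d\le7^M.
$$

The third condition in (13) follows from $n/K\ge d/5$ and $d\ge d_0$.

The assumed range of $n$ implies $d^6\le(7/2)^M$. By increasing $d_0$, we may therefore assume that $M$ exceeds any given universal constant. The $o(M)$ terms below are uniform in $d$ and $n$.

Let $r$ be the largest integer in $[0,M]$ with $\sum_{j=1}^r\binom dj\le K/(16d)$. If $r\ge1$, then

$$
M^r\le(d/r)^r\le\binom dr\le7^M.
$$

So $r\le M\log7/\log M=o(M)$. It follows that $r<M$, and that $3^{r+1}$ and $\sum_{j\le r+1}\binom Mj$ are both $2^{o(M)}$. In particular, (3) holds.

By the maximality of $r$,

$$
M\binom d{r+1}\ge\sum_{j=1}^{r+1}\binom dj>\frac K{16d}.
$$

Thus (14) gives $\Lambda_r\le e^3t_{r+1}\le2^{o(M)}d/K$, and

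$$
\frac{n^2\Lambda_r}{K^2}\le2^{o(M)}\frac{n^2d}{K^3}
\le2^{o(M)}\left(\frac{nd^5}{8^M}\right)^{1/2}
\le2^{o(M)}\left(\frac78\right)^{M/2}.
$$

The right side tends to zero, which gives the second condition in (13).

**Case (b).** Take $r=0$ and $K=\lceil50M^2n/d\rceil$. Then $50\cdot2^M\le K\le51M^2n/d$, so (3) holds and $\gamma\asymp\rho$. The three conditions in (13) are checked as follows.

- The first follows from $K^2d\ge2500\cdot2^MM^2n$.
- By (14), $\Lambda_0\le e^3t_2\le100M^4/d^2$, which gives the second.
- Since $n2^M/K\ge2^Md/(51M^2)\ge d/60$, the third holds for $d\ge d_0$. ∎

## Appendix F: Proof of Theorem V.1

The hypotheses imply $d\ge M^2$, so (11) applies. Let $\xi$ now be the coordinatewise product of two independent tasks from $P'_T$, and put $\mu_j=\mathbb E\,e_j(\xi)$. Since $\mathbb E\xi_A=(\mathbb E_{P'_T}T_A)^2$, every $\mu_j$ is nonnegative. Step 1 of Appendix C gives

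$$
\chi^2(P'\|\nu)=\sum_{j=1}^M\lambda_j\binom dj\mu_j.
$$

We have $\mathbb ES^2=d+d(d-1)\mu_2$, so (11) yields $\mu_j\le4\mu_2+8/d$ for $2\le j\le M$. Writing $\mu=\mu_1+4\mu_2$, we obtain

$$
H^2(\nu,P')\le\chi^2(P'\|\nu)\le2^M(\mu+8/d). \tag{15}
$$

We estimate $\mu$ from pairs of data sets. If $z$ and $z'$ share exactly two inputs $i,i'$, they reveal $\xi_i$ and $\xi_{i'}$ for their two tasks. In that case set

$$
h(z,z')=\tfrac12(\xi_i+\xi_{i'})+4\xi_i\xi_{i'},
$$

and otherwise set $h(z,z')=0$. Let $p$ be the probability of sharing exactly two inputs, which does not depend on the environment. The shared pair is uniform and independent of the tasks, so $\mathbb Eh=p\mu$.

By (8), the conditional probability of this event given $z$ is at most $\binom M2\lambda_2\le M^4/d^2$. For a lower bound on $p$, note that with probability at least $1/4$ each of the two data sets has $M$ distinct inputs. Therefore

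$$
p\ge\frac14\binom M2\frac{M(M-1)}{d(d-1)}\prod_{i=0}^{M-3}\Big(1-\frac{M-2}{d-2-i}\Big)\ge\frac{cM^4}{d^2},
$$

since each factor in the product is at least $1-1/M$.

Let $\hat\mu$ be the average of $h/p$ over all pairs of the $n$ data sets. It is unbiased for $\mu$. As $|h|\le5$, the variance formula for U-statistics gives

$$
\operatorname{Var}(\hat\mu)\le\frac{4\operatorname{Var}(\mathbb E[h\mid z])}{np^2}+\frac{2\,\mathbb Eh^2}{n(n-1)p^2}
\le C\Big(\frac1n+\frac{d^2}{M^4n^2}\Big).
$$

Since $n\le d^2/M^4$, this is at most $b^2$ for $b=Cd/(M^2n)$ with a suitable constant. By (2), (15) and Chebyshev's inequality,

$$
\hat\epsilon=3\sqrt{2^M\big(|\hat\mu|+5b+8/d\big)}
$$

is a shift certificate. When $P'_T=\pi$ we have $\mu=0$, so $\mathbb E|\hat\mu|\le b$. Also $1/d\le d/(M^2n)$. Jensen's inequality now bounds the width by $C\sqrt{2^Md/(M^2n)}$. ∎
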